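\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xh}{\hat{\mathcal{X}}}
\newcommand{\Xo}{\hat{\mathcal{X}}_{\rm opt}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Corrected Error Bounds\\ for Sketched Low-Rank Tucker Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sub-Sketch-STHOSVD algorithm of Dong, Yu, Qi and Cai compresses a tensor one mode at a time by two-sided sketching and power iteration. We show that its main error bound is false as stated, even for the parameters used in the original experiments. We then give a short, self-contained proof of a corrected bound. The correction consists of a factor $2$ and of weights that equal $1$ when each sketch size exceeds twice the target rank. Two counterexamples show that neither can be omitted. The same proof gives a bound that needs no singular value gap, and a comparison with the optimal Tucker approximation.
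\end{abstract}

\section{Introduction}\label{sec:intro}

Large multiway data sets are often stored through a low-rank Tucker approximation. For a tensor $\X\in\R^{I_1\times\cdots\times I_N}$ and a target rank $(r_1,\ldots,r_N)$, the ideal choice $\Xo$ solves
\[
\min_{\mathcal Y}\|\X-\mathcal Y\|_F^2\qquad\text{s.t.}\quad \operatorname{rank}(Y_{(n)})\le r_n,\quad n=1,\ldots,N .
\]
The sequentially truncated higher-order SVD (STHOSVD) of Vannieuwenhoven et al.\ \cite{VVM} comes within a factor $N$ of this minimum, at the price of one SVD per mode.

Randomization lowers that price. Halko et al.\ \cite{HMT} analyzed the randomized range finder, and Zhang et al.\ \cite{ZSKA} bounded its expected Frobenius error under power iteration. Tropp et al.\ \cite{TYUC} analyzed Gaussian two-sided sketches, and Epperly and Webber \cite{EW} obtained the exact error formula for orthonormal sketches. For tensors, Minster et al.\ \cite{MSK} treated randomized STHOSVD with orthogonal projections. Sun et al.\ \cite{Sun} treated a sketched core, with all factors computed from the original tensor and core sketch sizes above twice the ranks. Hashemi and Nakatsukasa \cite{HN} and Bucci and Hashemi \cite{BH} studied other sequential sketching methods, and their bounds contain products over the modes.

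Dong et al.\ \cite{DYQC} combined STHOSVD with two-sided sketching and power iteration. Their main result, \cite[Theorem 5]{DYQC}, is derived from results of \cite{VVM,ZSKA,TYUC}. \emph{That statement is false, so we cannot prove it as printed; we prove a corrected statement for the same algorithm.} The paper makes three contributions. Firstly, we reduce the tensor error to matrix errors by splitting it into an orthogonal sum and a martingale. Secondly, we bound the matrix errors using only the diagonal entries of one projector. This replaces the theorem of Zhang et al.\ by a few scalar inequalities, and it also yields a gap-free bound and a bound without oversampling. Thirdly, we give counterexamples showing that the added factors cannot be dropped. None of the error bounds cited above is assumed in our proofs.

Section \ref{sec:pre} fixes notation and recalls the algorithm and the stated bound. Section \ref{sec:sketch} contains the reduction to matrices. Section \ref{sec:power} states the corrected theorem, whose proof is completed in the Appendix. The counterexamples are in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

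\section{Preliminary}\label{sec:pre}

\subsection{Notations and basic facts}

Table \ref{tab:symbols} lists the notation, most of which is that of \cite{DYQC}. We use the convention $0^0=1$.

\begin{table}[h]
\centering
\caption{Notation.}\label{tab:symbols}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$X_{(n)}$ & matrix whose columns are the mode-$n$ fibers of $\X$\\
$\X\times_n M$ & tensor with mode-$n$ unfolding $MX_{(n)}$\\
$x\circ y\circ z$ & outer product of vectors\\
$\sigma_i(A)$ & singular values in decreasing order, padded with zeros\\
$A^\dagger$ & Moore--Penrose inverse\\
$f(s,t)$ & $s/(t-s-1)$, for $t>s+1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[Tail energy and gap]
For a matrix $A$ and an integer $\varrho\ge0$, put
\[
\tau_{\varrho+1}^2(A)=\sum_{i>\varrho}\sigma_i^2(A)=\min_{\operatorname{rank}(B)\le\varrho}\|A-B\|_F^2,
\qquad
\varpi_\varrho(A)=\frac{\sigma_{\varrho+1}(A)}{\sigma_\varrho(A)},
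\]
with $\varpi_\varrho(A)=0$ if $\varrho=0$ or $\sigma_\varrho(A)=0$.
\end{definition}

We need one classical fact about a standard normal matrix $H\in\R^{s\times t}$ with $s\le t$. The number $\|H^\dagger e_i\|^2=((HH^\top)^{-1})_{ii}$ is the inverse squared distance from the $i$th row to the span of the other rows. Therefore
\begin{equation}\label{eq:chi}
\|H^\dagger e_i\|^{-2}\sim\chi^2_{t-s+1},
\qquad\text{and}\qquad
\E\|H^\dagger e_i\|^2=\frac1{t-s-1}\quad\text{if } t>s+1 .
\end{equation}

\subsection{Sketched STHOSVD}

Algorithm \ref{alg} is sub-Sketch-STHOSVD \cite[Algorithm 8]{DYQC} when $q\ge1$, and Sketch-STHOSVD \cite[Algorithm 6]{DYQC} when $q=0$. As in that paper, we assume that $r_n+2\le l_n\le I_n$ and that $A_n$ has at least $r_n$ columns. All test matrices are independent, and $\E$ averages over all of them.

\begin{algorithm}[h]
\caption{sub-Sketch-STHOSVD \cite{DYQC}}\label{alg}
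\begin{algorithmic}[1]
\Require tensor $\X$, ranks $r_n$, sketch sizes $l_n$, integer $q\ge0$
\Ensure $\Xh=\mathcal G\times_1Q_1\cdots\times_NQ_N$
\State $\mathcal G\gets\X$
\For{$n=1,\ldots,N$}
\State $A_n\gets G_{(n)}$; draw a standard normal $\Omega_n$ with $r_n$ columns
\State find $Q_n$ with $r_n$ orthonormal columns whose range contains that of $(A_nA_n^\top)^qA_n\Omega_n$
\State draw a standard normal $\Psi_n\in\R^{l_n\times I_n}$ and orthonormalize its rows
\State $\mathcal G\gets{\tt fold}_n\big((\Psi_nQ_n)^\dagger\Psi_nA_n\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

In \cite{DYQC}, Step 4 is carried out by repeated QR factorizations; we use only the stated inclusion of ranges. Step 6 depends only on the row space of $\Psi_n$, so we may take $\Psi_n$ uniform among matrices with orthonormal rows. Write
\[
P_n=Q_nQ_n^\top,\qquad T_n=Q_n(\Psi_nQ_n)^\dagger\Psi_n,\qquad f_n=f(r_n,l_n),\qquad w_n=\prod_{j<n}\max\{1,f_j\}.
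\]
The \emph{projected variant} uses $Q_n^\top A_n$ in Step 6, so that $P_n$ takes the place of $T_n$.

\subsection{The bound stated by Dong et al.}

Theorem 5 of \cite{DYQC} asserts that
\begin{align}
\E\|\X-\Xh\|_F^2
&\le\sum_{n=1}^N(1+f_n)\min_{\varrho<r_n-1}\big(1+f(\varrho,r_n)\varpi_r^{4q}\big)\tau_{\varrho+1}^2(X_{(n)})\label{eq:old1}\\
&\le\sum_{n=1}^N(1+f_n)\min_{\varrho<r_n-1}\big(1+f(\varrho,r_n)\varpi_r^{4q}\big)\|\X-\Xo\|_F^2,\label{eq:old2}
\end{align}
without specifying the matrix to which the gap $\varpi_r$ belongs.

The step from \eqref{eq:old1} to \eqref{eq:old2} fails for every tensor of multilinear rank exactly $(r_1,\ldots,r_N)$, since the first sum is then positive and the second is zero. More seriously, Section \ref{sec:diag} shows that the expected error can exceed both sums, whatever values in $[0,1]$ the gaps are given. The reason is that the argument in \cite{DYQC} treats the oblique projector $T_n$ as if it were $P_n$. An oblique projector can enlarge the tail energies of later modes, and the errors of successive steps need not be orthogonal.

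\section{Error bound for sketched STHOSVD}\label{sec:sketch}

The following lemma says that $T_n$ is $P_n$ plus centered isotropic noise. It is a form of \cite[Theorem 2.1]{EW}, and its Gaussian counterpart is in \cite{TYUC}. We include a proof.

\begin{lemma}\label{lem:sketch}
Let $Q\in\R^{m\times k}$ have orthonormal columns, and let $\Psi\in\R^{l\times m}$ be uniform with orthonormal rows, where $k+2\le l\le m$. Put $P=QQ^\top$, $T=Q(\Psi Q)^\dagger\Psi$ and $\kappa=\frac{m-l}{m-k}f(k,l)\le f(k,l)$. Then $\E T=P$, and every fixed matrix $M$ satisfies
\begin{equation}\label{eq:noise}
\E\|(T-P)M\|_F^2=\kappa\|(I-P)M\|_F^2,\qquad
\E\|TM\|_F^2=\|PM\|_F^2+\kappa\|(I-P)M\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $K=T-P$. Since $TQ=Q$, we have $KP=0$, so $k+\|K\|_F^2=\|T\|_F^2=\|(\Psi Q)^\dagger\|_F^2$. Split a standard normal $H\in\R^{m\times k}$ into its first $l$ rows $H_1$ and the remaining rows $H_2$. Then $\Psi Q$ has the law of $H_1(H^\top H)^{-1/2}$, and \eqref{eq:chi} gives
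\[
\E\|K\|_F^2=\E\tr\big(H^\top H(H_1^\top H_1)^{-1}\big)-k=\E\|H_2H_1^\dagger\|_F^2=(m-l)f(k,l).
\]
If $O$ is orthogonal and $OQ=Q$, replacing $\Psi$ by $\Psi O$ shows that $KO$ has the law of $K$. The choice $O=2P-I$ gives $\E K=0$. Invariance under all such $O$, together with $KP=0$, makes $\E K^\top K$ a multiple of $I-P$. The trace shows that the multiple is $\kappa$, and both identities follow.
\end{proof}

If $\Psi$ is left Gaussian, then $\Psi Q$ and $\Psi(I-P)$ are independent and $\E\|K\|_F^2=(m-k)f(k,l)$. The lemma then holds with $\kappa=f(k,l)$, so our upper bounds cover this case too.

The next theorem holds for any rule that chooses $Q_n$ before $\Psi_n$ is drawn. For the projected variant, it is the standard argument of \cite{VVM,MSK}.

\begin{theorem}\label{thm:reduce}
In Algorithm \ref{alg}, let $d_n=\E\|(I-P_n)A_n\|_F^2$. Then, for $0\le\varrho\le r_n$,
\begin{gather}
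\E\,\tau_{\varrho+1}^2(A_n)\le w_n\,\tau_{\varrho+1}^2(X_{(n)}),\label{eq:tail}\\
\E\|\X-\Xh\|_F^2\le\bigg(\Big(\sum_{n=1}^Nd_n\Big)^{1/2}+\Big(\sum_{n=1}^Nf_nd_n\Big)^{1/2}\bigg)^2\le2\sum_{n=1}^N(1+f_n)d_n .\label{eq:sum}
\end{gather}
For the projected variant, \eqref{eq:tail} holds without $w_n$, and $\E\|\X-\Xh\|_F^2=\sum_nd_n$.
\end{theorem}

\begin{proof}
Let $\X^{n}=\X\times_1T_1\cdots\times_nT_n$, so that $\X^0=\X$ and $\X^N=\Xh$. The tensor $\X^{n-1}$ is the current core multiplied by the isometries $Q_1,\ldots,Q_{n-1}$. Hence $\|MA_n\|_F=\|\X^{n-1}\times_nM\|_F$ for every $M$.

Let $V$ be the orthogonal projector that removes $\varrho$ leading left singular vectors of $X_{(n)}$. Products in different modes commute, so
\[
\tau_{\varrho+1}^2(A_n)\le\|VA_n\|_F^2=\|(\X\times_nV)\times_1T_1\cdots\times_{n-1}T_{n-1}\|_F^2 .
\]
Both $Q_j$ and the tensor on which $T_j$ acts here are determined before $\Psi_j$ is drawn. By \eqref{eq:noise}, applying $T_j$ multiplies the expected squared norm by at most $\max\{1,f_j\}$. This proves \eqref{eq:tail}. The case $\varrho=0$ shows that each $d_n$ is finite.

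Next, telescoping gives
\[
\X-\Xh=\sum_{n}\mathcal R_n-\sum_{n}\mathcal Z_n,\qquad
\mathcal R_n=\X^{n-1}\times_n(I-P_n),\qquad \mathcal Z_n=\X^{n-1}\times_n(T_n-P_n).
\]
For $j<n$, the mode-$j$ fibers of $\mathcal R_n$ lie in the range of $Q_j$, while those of $\mathcal R_j$ are orthogonal to it. Thus $\E\|\sum_n\mathcal R_n\|_F^2=\sum_nd_n$. By Lemma \ref{lem:sketch}, $\mathcal Z_n$ has mean zero given everything drawn before $\Psi_n$, and so
$\E\|\sum_n\mathcal Z_n\|_F^2=\sum_n\E\|\mathcal Z_n\|_F^2\le\sum_nf_nd_n$.
The triangle inequality in $L^2$ gives \eqref{eq:sum}. In the projected variant, each step is a contraction and $\mathcal Z_n=0$.
\end{proof}

\section{Error bound with subspace power iteration}\label{sec:power}

Power iteration acts on the random matrix $A_n$, so the relevant gaps are those of $A_n$. Let $\varpi_{n,j}\in[0,1]$ be any constants with $\varpi_j(A_n)\le\varpi_{n,j}$ almost surely. The choice $\varpi_{n,j}=1$ is always allowed, and for $n\ge2$ it may be the only one. We therefore also use the gap-free constant
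\[
c_q=\max_{0\le x\le1}(1-x)x^{2q}=\frac{(2q)^{2q}}{(2q+1)^{2q+1}} .
\]
It satisfies $c_0=1$, $c_1=4/27$, and $c_q\le1/(2eq)$ for $q\ge1$. The corrected forms of \eqref{eq:old1} and \eqref{eq:old2} are as follows.

\begin{theorem}\label{thm:main}
Let $\Xh$ be the output of Algorithm \ref{alg}. If $q\ge0$ and all $r_n\ge2$, then
\begin{equation}\label{eq:new1}
\E\|\X-\Xh\|_F^2\le\sum_{n=1}^N2w_n(1+f_n)\min_{0\le\varrho<r_n-1}\Big(1+f(\varrho,r_n)\min\{\varpi_{n,\varrho}^{4q},c_q\}\Big)\tau_{\varrho+1}^2(X_{(n)}).
\end{equation}
If $q\ge1$ and all $r_n\ge1$, then
\begin{equation}\label{eq:new2}
\E\|\X-\Xh\|_F^2\le\sum_{n=1}^N2w_n(1+f_n)\Big(1+\sqrt{\pi/2}\;r_n\,\varpi_{n,r_n}^{2q-1}\Big)\|\X-\Xo\|_F^2 .
\end{equation}
All weights $w_n$ equal $1$ if $l_j\ge2r_j+1$ for $j<N$. For the projected variant, both bounds hold with the factor $2w_n(1+f_n)$ deleted.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
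\end{proof}

Besides the factor $2w_n$ and the improvement by $c_q$, the bound \eqref{eq:new1} differs from \eqref{eq:old1} in the index of the gap. We take the gap at the comparison rank $\varrho$, as does \cite[Theorem 2]{ZSKA}. The index changes to the sketch width where that theorem is quoted as \cite[Lemma 1]{DYQC}. With the changed index we obtain a larger constant: the Appendix shows that \eqref{eq:new1} remains true after the replacement
\begin{equation}\label{eq:index}
f(\varrho,r_n)\min\{\varpi_{n,\varrho}^{4q},c_q\}\quad\longrightarrow\quad\frac{\pi r_n^2}{8(r_n-\varrho)}\,\varpi_{n,r_n}^{4q}\qquad(q\ge1).
\end{equation}

\section{Counterexamples}\label{sec:ex}

This section is not used in the proof of Theorem \ref{thm:main}. It refutes the stated bound and shows that neither $w_n$ nor the factor $2$ can be deleted from \eqref{eq:new1}.

\subsection{Diagonal tensor}\label{sec:diag}

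Let $\X=\sum_{i=1}^me_i\circ e_i\circ e_i\in\R^{m\times m\times m}$. Take $r_n=r\ge3$, $l_n=r+2$, $m>3r$ and any $q\ge0$. At every step, Lemma \ref{lem:sketch} applies with $\kappa=r(m-r-2)/(m-r)\ge1$. Using \eqref{eq:noise} at the third step and then at the second, we get
\[
\E\|\Xh\|_F^2\ge\E\|\X^2\|_F^2\ge\kappa d_2\ge\kappa\,\E\,\tau_{r+1}^2(A_2).
\]
Since $\X^1=\sum_i(T_1e_i)\circ e_i\circ e_i$, the rows of $A_2$ are orthogonal, with squared lengths $y_i=\|T_1e_i\|^2$. Their sum $Y=\|T_1\|_F^2$ has mean $r+\kappa(m-r)$.

Because $A_1A_1^\top=I$, the range of $Q_1$ is uniformly distributed, and the law of $T_1$ is invariant under orthogonal conjugation. For a uniform unit vector $u$ and a positive semidefinite $M$,
\[
\E(u^\top Mu)^2=\frac{(\tr M)^2+2\tr(M^2)}{m(m+2)}\le\frac{3(\tr M)^2}{m^2}.
\]
Hence $\E[y_i^2\mid Y]\le3Y^2/m^2$. The sum of the $r$ largest $y_i$ is at most $(r\sum_iy_i^2)^{1/2}$, so its conditional mean is at most $\sqrt{3r/m}\,Y$. It follows that
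\begin{equation}\label{eq:lower}
\E\|\Xh\|_F^2\ge\kappa^2(m-r)\big(1-\sqrt{3r/m}\big).
\end{equation}

Now let $m=500$, $r=10$ and $l_n=12$, which are parameters used in \cite[Section 5.1]{DYQC}. The right side of \eqref{eq:lower} exceeds $9.9\cdot4880\cdot0.75>190^2$, while $\|\X\|_F<23$. By the triangle inequality in $L^2$,
\[
\E\|\X-\Xh\|_F^2>167^2=27889 .
\]
On the other hand, the tail energies and $\|\X-\Xo\|_F^2$ are at most $500$. Taking $\varrho=1$ and any gaps in $[0,1]$, each of the sums in \eqref{eq:old1} and \eqref{eq:old2} is at most
\[
3\cdot11\cdot\tfrac98\cdot500=18562.5 .
\]
So both bounds fail. The bound for $q=0$ in \cite[Theorem 4]{DYQC} is at most $3\cdot10\cdot\frac{10}8\cdot500=18750$, and it fails too.

For general $r$ and $m\to\infty$, the same calculation shows that the ratio of the expected error to either sum has lower limit at least $(r-1)(r-2)/(3r+3)$. No absolute constant can therefore replace the weights $w_n$.

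\subsection{Sparse tensor}\label{sec:sparse}

Large sketches do not restore \eqref{eq:old1} either. Let $k$ be large, and put $\eta=k^{-2/3}$, $\delta=\eta\sqrt{3k}<1$ and $m=k^2+k+1$. With $u_1,\ldots,u_8$ the standard basis of $\R^8$, define
\[
\X=\sum_{i=1}^{3k+2}x_i\circ e_i\circ e_i\in\R^{8\times m\times m}.
\]
Here the list $(x_i)$ consists of three groups of $k$ equal vectors, namely $(1+\eta)u_1$, $u_1+\eta u_4$ and $u_1-\eta u_4$, followed by $\delta u_2$ and $\delta u_3$. Take ranks $(3,k,3k)$ and sketch sizes $(7,m,6k+1)$. Then $(f_1,f_2,f_3)=(1,1/k,1)$, and all $w_n$ equal $1$.

All three unfoldings have orthogonal rows. The nonzero squared singular values of $X_{(1)}$ are a number above $3k$, followed by $3k\eta^2$, $3k\eta^2$ and $2k\eta^2$. Those of $X_{(2)}$ and $X_{(3)}$ are the numbers $\|x_i\|^2$. In particular, $\varpi_{r_n}(X_{(n)})<1$ for each $n$. Use these gaps in \eqref{eq:old1}, choose $\varrho=r_n-2$, and write $\Delta=\tau_{k+1}^2(X_{(2)})=2k+O(1)$. As $q\to\infty$, the sum in \eqref{eq:old1} has limit at most $\Delta+C$, where $C$ does not depend on $k$. Since $c_q\to0$, the same holds for the sum in \eqref{eq:new1} without its factor $2$.

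The mode-$2$ fibers of $\Xh$ lie in the range of $Q_2$, so we always have
\[
\|\X-\Xh\|_F^2\ge\|(I-P_2)X_{(2)}\|_F^2\ge\Delta .
\]
Use the same $\Omega_1$ and $\Psi_1$ for all $q$. As $q\to\infty$, the range of $Q_1$ converges almost surely to that of $U=[u_1,u_2,u_3]$, so $T_1\to T_\infty=U(\Psi_1U)^\dagger\Psi_1$. The event $\|T_\infty u_4-2u_1\|<1/2$ has a probability $p$ that does not depend on $k$. Moreover $p>0$, because the event contains a neighborhood of any $\Psi_1$ whose kernel is spanned by $u_4-2u_1$.

On this event, $\|T_\infty x_i\|>1+3\eta/2$ in the second group, and $\|T_\infty x_i\|\le1+\eta$ for all other $i$. Given the first step, the range of $Q_2$ is that of $\operatorname{diag}(\|T_1x_i\|^{2q+1})H$, padded with zero rows, where $H$ is standard normal. So on this event $P_2$ converges in probability to the coordinate projector of the second group. For that projector, $\|(I-P_2)X_{(2)}\|_F^2=\Delta+2k\eta$. Therefore
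\[
\liminf_{q\to\infty}\E\|\X-\Xh\|_F^2\ge\Delta+2pk^{1/3},
\]
which exceeds $\Delta+C$ when $k$ is large.

\section{Conclusion}\label{sec:con}

The error bound stated for sub-Sketch-STHOSVD does not hold, because the noise from each sketched core update enters the later modes. Theorem \ref{thm:main} accounts for this noise and follows from one telescoping identity and two elementary lemmas. It shows that one power iteration makes the algorithm quasi-optimal in expectation, with a constant independent of the mode sizes and the spectra. We have not determined whether the factor $2$ can be lowered to a constant strictly between $1$ and $2$, or whether the constant in \eqref{eq:index} can be lowered to $f(\varrho,r_n)$.

\section*{Appendix}

It remains to bound the matrix errors $d_n$. The gap-dependent part of \eqref{eq:range1} below is \cite[Theorem 2]{ZSKA}, and the subspace used in the proof comes from \cite{HMT}. Removing a gap by maximizing a polynomial such as $(1-x)x^{2q}$ is familiar from the power method \cite{KW}; see \cite{MM} for gap-free block bounds. The argument for \eqref{eq:range2} is close to the treatment of the randomized SVD without oversampling in \cite{TW}.

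\begin{lemma}\label{lem:range}
Let $A$ be a fixed matrix with $m>k$ rows, and let $\Omega$ be standard normal with $k$ columns. Let $P$ be an orthogonal projector whose range contains that of $(AA^\top)^qA\Omega$. With $\sigma$, $\tau$ and $\varpi$ referring to $A$,
\begin{align}
\E\|(I-P)A\|_F^2&\le\big(1+f(\varrho,k)\min\{\varpi_\varrho^{4q},c_q\}\big)\tau_{\varrho+1}^2
&&(0\le\varrho<k-1,\ q\ge0),\label{eq:range1}\\
\E\|(I-P)A\|_F^2&\le\tau_{k+1}^2+\sqrt{\pi/2}\;k\,\varpi_k^{2q}\sigma_k\tau_{k+1}
&&(q\ge1).\label{eq:range2}
\end{align}
\end{lemma}

\begin{proof}
In a basis of left singular vectors, $(AA^\top)^qA\Omega=\operatorname{diag}(\sigma_i^{2q+1})H$ with $H\in\R^{m\times k}$ standard normal. The case $\varrho=0$ is trivial, so fix $1\le\varrho\le k$. If $\sigma_\varrho=0$, then $PA=A$ almost surely; we may thus assume $\sigma_\varrho>0$. From now on, $i$ ranges over $1,\ldots,\varrho$ and $j$ over $\varrho+1,\ldots,m$.

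Let $H_1$ consist of the first $\varrho$ rows of $H$, and let $h_j^\top$ be its $j$th row. Applying the sample matrix to $\sigma_i^{-2q-1}H_1^\dagger e_i$ shows that the range of $P$ contains
\[
v_i=e_i+\sum_jF_{ji}e_j,\qquad F_{ji}=(\sigma_j/\sigma_i)^{2q+1}\,h_j^\top H_1^\dagger e_i .
\]
Let $p_1,\ldots,p_m$ be the diagonal entries of the orthogonal projector onto $S=\operatorname{span}(v_1,\ldots,v_\varrho)$. Then $1-p_i$ is the squared distance from $e_i$ to $S$, which contains the line through $v_i$. Likewise, $p_j$ is the squared distance from $e_j$ to $S^\perp$, which contains $e_j-\sum_iF_{ji}e_i$. With $s_i=\sum_jF_{ji}^2$, this gives
\begin{equation}\label{eq:diag}
1-p_i\le\frac{s_i}{1+s_i}\le\sum_jF_{ji}^2,\qquad p_j\le\sum_iF_{ji}^2 .
\end{equation}
Since $S$ lies in the range of $P$,
\[
\|(I-P)A\|_F^2\le\tau_{\varrho+1}^2+D,\qquad D=\sum_i\sigma_i^2(1-p_i)-\sum_j\sigma_j^2p_j .
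\]

Suppose first that $\varrho<k-1$. The projector onto $S$ has trace $\varrho$, so $\sum_i(1-p_i)=\sum_jp_j$. By \eqref{eq:diag},
\[
D=\sum_i(\sigma_i^2-\sigma_\varrho^2)(1-p_i)+\sum_j(\sigma_\varrho^2-\sigma_j^2)p_j\le\sum_{i,j}(\sigma_i^2-\sigma_j^2)F_{ji}^2 .
\]
Put $x_{ij}=\sigma_j^2/\sigma_i^2\le\varpi_\varrho^2$. As $h_j$ is independent of $H_1$, \eqref{eq:chi} gives $\E F_{ji}^2=x_{ij}^{2q+1}/(k-\varrho-1)$. Hence
\[
\E D\le\frac1{k-\varrho-1}\sum_{i,j}\sigma_j^2(1-x_{ij})x_{ij}^{2q}\le f(\varrho,k)\min\{\varpi_\varrho^{4q},c_q\}\,\tau_{\varrho+1}^2,
\]
which proves \eqref{eq:range1}.

Now take $\varrho=k$, and put $a_i=\big(\sum_j(\sigma_j/\sigma_i)^{4q+2}\big)^{1/2}$. By \eqref{eq:chi}, $\E[s_i\mid H_1]$ has the law of $a_i^2/g^2$ with $g$ standard normal. Since $s/(1+s)$ is concave and the normal density is at most $1/\sqrt{2\pi}$,
\[
\E(1-p_i)\le\E\frac{a_i^2}{a_i^2+g^2}\le\frac1{\sqrt{2\pi}}\int_{\R}\frac{a_i^2\,dt}{a_i^2+t^2}=\sqrt{\pi/2}\;a_i .
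\]
For $q\ge1$ we have $\sigma_i^2a_i\le\sigma_i^{1-2q}\sigma_{k+1}^{2q}\tau_{k+1}\le\varpi_k^{2q}\sigma_k\tau_{k+1}$. Together with $D\le\sum_i\sigma_i^2(1-p_i)$, this proves \eqref{eq:range2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given the first $n-1$ steps, $A_n$ is fixed and $\Omega_n$ is standard normal. For each $\varrho<r_n-1$, \eqref{eq:range1} followed by \eqref{eq:tail} gives
\[
d_n\le w_n\big(1+f(\varrho,r_n)\min\{\varpi_{n,\varrho}^{4q},c_q\}\big)\tau_{\varrho+1}^2(X_{(n)}).
\]
For $q\ge1$ we have $\varpi_k^{2q}\sigma_k=\varpi_k^{2q-1}\sigma_{k+1}\le\varpi_k^{2q-1}\tau_{k+1}$. So \eqref{eq:range2} followed by \eqref{eq:tail} gives
\[
d_n\le w_n\big(1+\sqrt{\pi/2}\;r_n\varpi_{n,r_n}^{2q-1}\big)\tau_{r_n+1}^2(X_{(n)}).
\]
The last tail energy is at most $\|\X-\Xo\|_F^2$, because the mode-$n$ unfolding of $\Xo$ has rank at most $r_n$. Substituting these estimates into \eqref{eq:sum} proves \eqref{eq:new1} and \eqref{eq:new2}. For the projected variant, use the last sentence of Theorem \ref{thm:reduce} instead. Finally, $f_j\le1$ exactly when $l_j\ge2r_j+1$.
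\end{proof}

The version \eqref{eq:index} follows in the same way. By the arithmetic--geometric mean inequality, the right side of \eqref{eq:range2} is, for $\varrho<k$, at most
\[
\tau_{k+1}^2+(k-\varrho)\sigma_k^2+\frac{\pi k^2\varpi_k^{4q}}{8(k-\varrho)}\tau_{k+1}^2\le\Big(1+\frac{\pi k^2\varpi_k^{4q}}{8(k-\varrho)}\Big)\tau_{\varrho+1}^2 .
\]

The exponent $2q-1$ in \eqref{eq:new2} is sharp for the underlying matrix estimate. Take $k=1$, $A=\operatorname{diag}(1,\epsilon)$ with $0<\epsilon<1$, and let $P$ project onto the sampled line. With $a=\epsilon^{2q+1}$ and $\xi$ standard Cauchy,
\[
\frac{\E\|(I-P)A\|_F^2}{\tau_2^2}-1=\frac{1-\epsilon^2}{\epsilon^2}\,\E\frac{a^2}{a^2+\xi^2}=\frac{1-\epsilon^2}{\epsilon^2}\cdot\frac a{1+a}\sim\epsilon^{2q-1}\qquad(\epsilon\to0).
\]

\end{document}
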